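# Sharp Limits on Time-to-Collision and Separation from a Faster Obstacle, Without Distance Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loom can be measured with a single camera, and Marinho et al. proposed using it to guarantee both a minimum separation and a minimum time-to-collision. We determine how large these two margins can be for a planar unicycle facing one possibly faster obstacle with bounded speed, turn rate and acceleration. One scalar differential equation gives the frontier. Beyond it every controller fails, even with full state information. Every pair of margins strictly inside it is achieved by a switching law that senses the obstacle only through loom, line-of-sight angle and line-of-sight rate. The law assumes exact measurements, overrides the tracking command, and uses a turn rate that is bounded but may be large. Let $\nu<1$ be the ratio of the vehicle's lowest speed to the obstacle's top speed, and let $\Omega$ bound the obstacle's turn rate. The supremum of the guaranteed time-to-collision lies between $\nu^2/(\Omega\sqrt{1-\nu^2})$ and twice that value. The lower expression is asymptotically exact both as $\nu\to0$ and as $\nu\to1$.

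## I. Introduction

A small robot with one camera can tell where an obstacle is in its field of view and how quickly its image grows, but not how far away it is. Time-to-collision is a natural safety margin for such a robot, since it can be monitored on board. A designer then needs to know how much of this margin can be promised, and how much more a range sensor would buy.

Building on [2], [3], Marinho, Amrouche, Stipanović, Cichella and Hovakimyan [1] posed the problem of keeping both the distance and the time-to-collision above prescribed levels without measuring distance. Their theorem allows the obstacle to be faster than the vehicle, and its gain conditions can be met for any prescribed levels. We show that a restriction on the levels is necessary, and we find the sharp one.

The closest earlier result concerns separation alone, with full information. In the homicidal chauffeur game of Isaacs [4], analyzed in detail by Merz [5], an agile evader sidesteps a faster pursuer with bounded turn rate, and a barrier curve determines the separation that can be kept. Avoidance strategies based on bearing are known for the reversed game, in which the hazard is agile [6], [7]. More recently, Wang and Krstić [8] obtained global evasion for a faster evader that measures range. Sah et al. [9] gave sufficient conditions for safety against maneuvering obstacles using the full state. Barthel Sorensen et al. [10] built barrier functions on a different, adversarial notion of time-to-collision. We know of no earlier determination of the time-to-collision that a slower vehicle can guarantee, with or without distance.

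This paper extends Isaacs' barrier to a bound on loom, which constrains the relative velocity rather than the position. Theorem 1 shows that the resulting curve separates the attainable margins from the unattainable ones, leaving only the frontier itself undecided. It also shows that a range sensor does not move the frontier. Here, as in [1], measurements are exact and the bound on the vehicle's turn rate is an outcome of the design. Theorem 2 gives closed-form estimates.

It is classical that an observer's own maneuvers can reveal range [11]. The law given here also maneuvers, but it forms no estimate of range. It relies on the fact that the optimality condition for the sidestep is an equation in the heading, the loom and the line-of-sight rate alone.

## II. Biological Inspiration

Let $\rho$ be the distance to the obstacle. Following [1], the loom is

$$
l=\min\{\dot\rho/\rho,\,0\}. \tag{1}
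$$

During an approach, $-1/l$ is the time-to-collision, the optical variable proposed by Lee [12] as the basis of visually controlled braking.

Two animal behaviors have counterparts in the law of Section VI. Landing honeybees hold the rate of image expansion constant [13], and the law holds the loom at a limit when that limit is active. Locusts sway sideways to produce informative optical flow [14], and the law sweeps its heading for the same purpose. We do not claim that any animal uses this law.

## III. Problem Formulation

The vehicle and the obstacle are planar unicycles with speeds $V_{\rm r},V_{\rm o}$ and headings $\psi_{\rm r},\psi_{\rm o}$. The vehicle's turn rate is $u=u_{\rm tr}+u_{\rm ca}$. The speed $V_{\rm r}$ and the tracking command $u_{\rm tr}$ are exogenous, and only $u_{\rm ca}$ is to be designed. The line of sight from the vehicle to the obstacle has angle $\lambda$.

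**Assumption 1.** We have $0<V_{\rm r,min}\le V_{\rm r}\le V_{\rm r,max}$, $0\le V_{\rm o}\le V_{\rm o,max}$ and $|\dot\psi_{\rm o}|\le\Omega$, where $\Omega>0$. Both speeds are Lipschitz in time, $u_{\rm tr}$ is bounded, and all these bounds are known.

**Assumption 2.** The ratio $\nu=V_{\rm r,min}/V_{\rm o,max}$ is less than one.

A controller is *causal* if the vehicle's motion up to any time is determined by the initial configuration, the obstacle's motion and the exogenous signals up to that time. It is *distance-free* if it uses only the exact values of $l,\lambda,\dot\lambda$ and the vehicle's own signals $\psi_{\rm r},u_{\rm tr}$.

**Problem 1.** Call a pair $(r,\tau)$ of positive numbers *attainable* if there are a detection range $\rho_0$ and a causal controller with bounded $u$ such that

$$
\rho(t)\ge r\quad\text{and}\quad l(t)>-1/\tau\qquad\text{for all }t\ge0,
$$

for every initial configuration with $\rho(0)\ge\rho_0$ and all signals allowed by Assumption 1. Find the attainable pairs, and those attainable by a distance-free controller.

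**Remark 1.** If Assumption 2 fails, a vehicle that points directly away from the obstacle has $\dot\rho\ge0$. Every pair is then attainable without distance.

From now on time is measured in units of $1/\Omega$ and length in units of $V_{\rm o,max}/\Omega$. Thus $V_{\rm o,max}=\Omega=1$ and $V_{\rm r,min}=\nu$. Put $c=\sqrt{1-\nu^2}$ and $\delta=\arcsin\nu$.

Define the angles $\alpha=\psi_{\rm r}-\lambda-\pi$ and $\varphi=\lambda+\pi-\psi_{\rm o}$, taken in $(-\pi,\pi]$. The vehicle points directly away from the obstacle when $\alpha=0$, and the obstacle points at the vehicle when $\varphi=0$. The relative motion is

$$
\begin{aligned}
\dot\rho&=V_{\rm r}\cos\alpha-V_{\rm o}\cos\varphi, &\qquad \dot\varphi&=\dot\lambda-\dot\psi_{\rm o},\\
\rho\dot\lambda&=V_{\rm r}\sin\alpha+V_{\rm o}\sin\varphi, & \dot\alpha&=u-\dot\lambda .
\end{aligned}\tag{2}
$$

## IV. Avoidance Control

We prove attainability as in avoidance control [15], with a function that the controller keeps nonnegative. To prove unattainability we use one adversary. It moves at full speed and turns toward the vehicle at full rate, while the vehicle's speed is held at $\nu$.

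By symmetry, consider $0<\varphi<\pi$. Against this adversary, (2) and the bound $l\ge-\sigma$ place the pair $(a,b)=(\dot\rho,\rho\dot\varphi)$ in the truncated disc

$$
\mathcal V_\sigma(\rho,\varphi)=\big\{(a,b):\ (a+\cos\varphi)^2+(b+\rho-\sin\varphi)^2\le\nu^2,\ \ a\ge-\sigma\rho\big\}.
$$

In terms of $z=\rho e^{i\varphi}$, membership in the full disc reads

$$
\dot z=-i(z-i)+w,\qquad |w|\le\nu. \tag{3}
$$

A *$\tau$-play* is a Lipschitz path $(\rho,\varphi)$ in $(0,\infty)\times[0,\pi]$, defined on $[0,T]$ or $[0,\infty)$, such that $\varphi(0)=0$ and, almost everywhere,

$$
-\rho/\tau\le\dot\rho\le\nu-\cos\varphi,\qquad
(\dot\rho,\rho\dot\varphi)\in\mathcal V_{1/\tau}(\rho,\varphi)\ \text{ if }0<\varphi<\pi. \tag{4}
$$

## V. Avoidance Regions

For $\sigma\ge0$, the squared distance from the center of the disc to the quadrant $\{a\ge-\sigma\rho,\ b\ge0\}$ is

$$
N_\sigma(\rho,\varphi)=(\cos\varphi-\sigma\rho)_+^2+(\rho-\sin\varphi)_+^2 .
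$$

This function is convex in $\rho$, and nonincreasing in $\sigma$ and in $\varphi\in[0,\pi/2]$. The set $\mathcal V_\sigma$ contains a point with $b\ge0$ exactly when $N_\sigma\le\nu^2$. Define the *sidestep region* and the *holding region* by

$$
\mathcal E_\sigma=\{N_\sigma<\nu^2\},\qquad \mathcal H=\{N_0\le\nu^2\}.
$$

In $\mathcal E_\sigma$ the vehicle can increase $\varphi$ while respecting the loom bound. In $\mathcal H$ it can keep both $\rho$ and $\varphi$ from decreasing.

Outside $\mathcal H$, a gain in angle costs distance. To describe the best exchange rate, let $\sigma>0$ and work on the open set

$$
\mathcal O_\sigma=\{\rho>0,\ |\varphi|<\pi/2,\ N_0>\nu^2,\ \cos\varphi-\sigma\rho<\nu\}.
$$

With $p=\cos\varphi$, $q=\rho-\sin\varphi$ and $L=\sqrt{p^2+q^2-\nu^2}$, put

$$
X=\min\Big\{\sigma\rho,\ \frac{L(pL+q\nu)}{p^2+q^2}\Big\},\qquad
P_\sigma(\rho,\varphi)=\frac{\sqrt{\nu^2-(p-X)^2}-q}{X}. \tag{5}
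$$

**Lemma 1.** *The function $P_\sigma$ is locally Lipschitz on $\mathcal O_\sigma$ and positive on $\mathcal O_\sigma\cap\mathcal E_\sigma$. Every $(a,b)\in\mathcal V_\sigma$ satisfies $b+P_\sigma a\le0$, and equality holds at a point with $a=-X<0$.*

*Proof.* In the variable $x=-a$, the upper boundary of the disc is the concave function $U(x)=\sqrt{\nu^2-(p-x)^2}-q$. The second entry of the minimum in (5), call it $X_t$, is the abscissa at which a tangent from the origin touches this boundary. It is positive because $N_0>\nu^2$ forces $q>0$ or $p>\nu$. Hence $X>0$ and $|p-X|<\nu$, which gives the Lipschitz property.

For $x>0$ the function $xU'-U$ is decreasing, and it vanishes at $X_t$. So $U'(X)\ge U(X)/X=P_\sigma$, with equality if $X=X_t$. By concavity, $U(x)\le P_\sigma x$ for all $x\le\sigma\rho$, with equality at $X$. Finally, in $\mathcal O_\sigma\cap\mathcal E_\sigma$ some point of $\mathcal V_\sigma$ has $b>0$. It has $a<0$ because $N_0>\nu^2$, so $P_\sigma\ge b/|a|>0$. ∎

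We now construct the *critical curve* for $\tau=1/\sigma$. The minimum of $N_\sigma(\rho,0)$ over $\rho$ is $\tau^2/(1+\tau^2)$. So $\mathcal E_\sigma$ meets the axis $\varphi=0$ exactly when $\tau<\nu/c$. It then meets it in an interval with right endpoint $R\le\nu$, where

$$
R=\nu\ \text{ if }\tau\le\nu,\qquad
R=\frac{\tau\big(1+\sqrt{\nu^2-c^2\tau^2}\big)}{1+\tau^2}\ \text{ if }\nu<\tau<\nu/c. \tag{6}
$$

The point $(R,0)$ lies in $\mathcal O_\sigma$. Starting there, solve

$$
\rho\,\Phi'(\rho)=-P_\sigma\big(\rho,\Phi(\rho)\big),\qquad \Phi(R)=0, \tag{7}
$$

toward decreasing $\rho$. Since $P_\sigma(\rho,0)>0$ just below $R$, the solution becomes positive and its graph enters $\mathcal E_\sigma\setminus\mathcal H$. Let $(\rho_e,R)$ be the maximal interval on which it stays there. On this interval $\Phi$ is strictly monotone, so it has a limit $\varphi_e$ at $\rho_e$.

We have $\varphi_e<\pi/2$, because $N_0(\rho,\pi/2)=0$ for $\rho\le\nu$. We also have $\rho_e>0$. Otherwise the inequalities $N_\sigma<\nu^2<N_0$ would give $\cos\varphi_e=\nu$. Then $q\to-c$, so $P_\sigma$ would be bounded below by a positive constant, and (7) would make $\Phi$ unbounded.

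The endpoint $(\rho_e,\varphi_e)$ therefore either lies in $\mathcal H$ or satisfies $N_\sigma=\nu^2$. In the first case it also lies in $\mathcal E_\sigma$, since $N_\sigma<N_0$ there. Define

$$
r^*(\tau)=\begin{cases}\rho_e&\text{if }\tau<\nu/c\text{ and the critical curve ends in }\mathcal H,\\ 0&\text{otherwise.}\end{cases} \tag{8}
$$

The next lemma shows that no play does better than the critical curve, even one in which the distance is not monotone.

**Lemma 2.** *Let $0<\tau'<\tau$, and let a $\tau$-play satisfy $\inf\rho>r^*(\tau')$. Then the play has finite duration and does not meet $\mathcal H$. If $\tau'<\nu/c$, it also satisfies $\varphi\le\Phi(\rho)$ whenever $\rho_e<\rho\le R$, where $\Phi$ is the critical curve for $\tau'$.*

*Proof.* Write $\sigma=1/\tau<\sigma'=1/\tau'$. Extend $\Phi$ by $0$ for $\rho>R$ and by $\varphi_e$ for $\rho\le\rho_e$. If $\tau'\ge\nu/c$, let $\Phi\equiv0$. We claim that $D=\varphi-\Phi(\rho)$ is never positive. Otherwise $D(t_1)=0$ and $D>0$ on some interval $(t_1,t_2)$.

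Suppose first that $\rho_e<\rho(t_1)\le R$. Just after $t_1$ we have $\rho_e<\rho<R$, because $\dot\rho<0$ near the axis. Since $\mathcal V_\sigma\subset\mathcal V_{\sigma'}$, Lemma 1 gives

$$
\rho\dot D=\rho\dot\varphi+P_{\sigma'}(\rho,\Phi)\dot\rho\le\big(P_{\sigma'}(\rho,\Phi)-P_{\sigma'}(\rho,\varphi)\big)\dot\rho\le CD
$$

for a constant $C$. Gronwall's inequality yields a contradiction.

In every other case we show that the state at $t_1$ satisfies

$$
N_\sigma>\nu^2\quad\text{and}\quad\cos\varphi>\nu. \tag{9}
$$

Then $\varphi$ and $\rho$ both decrease just after $t_1$, so $D$ decreases, which is again a contradiction.

If $\tau'\ge\nu/c$ or $\rho(t_1)>R$, the state is on the axis and (9) is immediate. If $\rho(t_1)\le\rho_e$, then $r^*(\tau')=0$, and so $N_{\sigma'}(\rho_e,\varphi_e)=\nu^2$. The convex function $N_{\sigma'}(\cdot,\varphi_e)$ is below $\nu^2$ on $(\rho_e,R)$, by monotonicity in $\varphi$. It is therefore above $\nu^2$ on $[0,\rho_e)$, and its value at $0$ gives $\cos\varphi_e>\nu$. Its second summand is nondecreasing in $\rho$, so its first summand must be positive at $\rho_e$. Hence $N_\sigma>N_{\sigma'}$ at $\rho_e$, and (9) holds for all $\rho\le\rho_e$.

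Thus $D\le0$. Since $\rho$ decreases on the axis, it is bounded. The play therefore stays in a compact set on which $\varphi<\pi/2$ and $N_0>\nu^2$, and in particular it avoids $\mathcal H$.

On that set $|z-i|^2\ge N_0>\nu^2$. Off the axis, (3) gives $\frac{d}{dt}\arg(z-i)\le-1+\nu/|z-i|$. At almost every time on the axis, this derivative equals $\dot\rho/(1+\rho^2)\le(\nu-1)/(1+\rho^2)$. So $\arg(z-i)$ decreases at a uniform rate while remaining in $(-\pi/2,\pi/2)$, and the duration is finite. ∎

In the other direction, a small perturbation of the critical curve can be defended with strict inequalities, at every obstacle speed.

**Lemma 3.** *Let $0<r<r^*(\tau')$ and $0<\tau<\tau'$. There are constants $\sigma_1\in(0,1/\tau)$, $\omega>1$, $\mu>0$ and a $C^1$ function $g$ on $I=[-\mu,\pi/2+\mu]$, with $k=-g'/g>0$, that have the following properties.*

*(a) On $I$ we have $g>r$ and $\omega e^\mu g+\mu<\nu$. On $[0,\pi/2]$ we have $\omega g(\varphi)\le\nu\cos(\varphi/2)$.*

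*(b) Let $\varphi\in I$, $|\log(\rho/g(\varphi))|\le\mu$ and $V\in[0,1]$. There is $w\in\mathbb R^2$ with $|w|\le\nu$ for which*

$$
x'=\frac{w_1-V\cos\varphi}{\rho},\qquad y'=\frac{w_2+V\sin\varphi}{\rho}-\omega \tag{10}
$$

*satisfy, with $k=k(\varphi)$,*

$$
x'>-\sigma_1,\qquad y'>0,\qquad x'+ky'>0. \tag{11}
$$

*Proof.* Let $\sigma'=1/\tau'$. Let $g_0$ be the inverse of the critical curve for $\tau'$ on $[0,\varphi_e]$, extended by the constant $\rho_e$ up to $\pi$. Put $k_0=-g_0'/g_0=1/P_{\sigma'}$ on $(0,\varphi_e)$, and $k_0=0$ on $[\varphi_e,\pi]$. The endpoint lies in $\mathcal E_{\sigma'}$, so the bound $P_{\sigma'}\ge b/|a|$ shows that $k_0$ is bounded near $\varphi_e$.

For each $\varphi\in(0,\pi]$ there is $(a,b)\in\mathcal V_{\sigma'}(g_0(\varphi),\varphi)$ with

$$
b\ge0,\qquad a+k_0(\varphi)\,b\ge0. \tag{12}
$$

For $\varphi<\varphi_e$ this is Lemma 1. For $\varphi\ge\varphi_e$ it holds because $(\rho_e,\varphi)\in\mathcal H$.

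First we bound $g_0$. Suppose that $\varphi=\xi^2$ with $0<\xi\le0.35$, and that $g_0(\varphi)\ge\nu e^{-\xi}$. Every point of the disc then satisfies

$$
b+2\xi a\le\sin\xi^2-2\xi\cos\xi^2+\nu\big(\sqrt{1+4\xi^2}-e^{-\xi}\big)\le-\xi\big(1-\tfrac83\xi-\xi^4\big)<0,
$$

where we used $1-e^{-\xi}\le\xi-\xi^2/3$. By (12), $k_0(\varphi)>1/(2\xi)$. So on $(0,0.35^2]$ the function $\log(g_0/\nu)+\sqrt\varphi$ has negative derivative wherever it is nonnegative. It is nonpositive at $0$, and hence throughout. Since $g_0$ is nonincreasing and $e^{-0.35}<1/\sqrt2$, we get

$$
g_0(\varphi)\le\nu e^{-\min\{\sqrt\varphi,\,0.35\}}\le\nu\cos(\varphi/2)\qquad(0\le\varphi\le\pi/2). \tag{13}
$$

Now fix $\sigma_1\in(\sigma',1/\tau)$. For small $\varepsilon>0$ write $\varphi^+=\varphi+\varepsilon^3$. On $[-\varepsilon^3/2,\,2]$ the function $k_0(\varphi^+)$ is bounded and has at most one discontinuity. Choose a continuous $k(\varphi)\ge k_0(\varphi^+)+\varepsilon$ whose integral exceeds that of $k_0(\varphi^+)$ by at most $3\varepsilon$. Define $g$ by $g'=-kg$, with $g=e^{-\varepsilon}g_0(\varphi^+)$ at the left endpoint. Then

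$$
e^{-4\varepsilon}g_0(\varphi^+)\le g(\varphi)\le e^{-\varepsilon}g_0(\varphi^+). \tag{14}
$$

Consider (b) first with $\rho=g(\varphi)$ and $\omega=1$. For $V=1$, take $(a,b)$ from (12) at $\varphi^+$ and let $w=(a+\cos\varphi^+,\ b+g_0(\varphi^+)-\sin\varphi^+)$. For small $\varepsilon$,

$$
\rho x'\ge a-\varepsilon^3,\qquad \rho y'\ge b+\tfrac12\varepsilon\rho_e,\qquad \rho(x'+ky')\ge\tfrac12\varepsilon^2\rho_e-\varepsilon^3>0 .
$$

Also $x'\ge-e^{4\varepsilon}(\sigma'+\varepsilon^3/\rho_e)>-\sigma_1$. For $V=0$, take a fixed $w$ with $w_1>0$ and $w_2>\max g$, which is possible because $\max g<\nu$. Convex combinations of these two choices cover $0<V<1$.

Fix such an $\varepsilon$, small enough that $e^{-4\varepsilon}\rho_e>r$. The inequalities (11) hold with margins uniform in $\varphi$ and $V$. They therefore persist when $\omega\in(1,e^\varepsilon)$ is close to $1$ and $\mu$ is small. After a further decrease of $\mu$, (a) follows from (13) and (14). ∎

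## VI. Main Result

The avoidance law has parameters $\sigma_1>0$, $\omega>1$ and $h>0$, and it stores a side $s\in\{-1,1\}$. It commands

$$
u_{\rm ca}=\dot\lambda-u_{\rm tr}+\eta,\qquad \eta\in\{0,\pm h^{-2}\}, \tag{15}
$$

so that $\dot\alpha=\eta$. Its switching signals are

$$
y=s\dot\lambda-\omega,\qquad G=l\cos\alpha+y\,|\sin\alpha|. \tag{16}
$$

On detection the vehicle sets $s=1$ and turns to $\alpha=0$ at rate $h^{-2}$. It then repeats the following cycle.

1. *Look.* If $\dot\lambda\ne0$, set $s=\operatorname{sgn}\dot\lambda$. Otherwise keep $s$.
2. *Swerve.* Apply $\eta=sh^{-2}$ until the first instant, possibly the initial one, at which one of the following holds:
   - (A) $l\le-\sigma_1$;
   - (B) $|\alpha|=\pi/2$;
   - (C) $y\ge0$ and $G\ge0$.
3. *Hold.* Apply $\eta=0$ for time $h$.
4. *Return.* Apply $\eta=-sh^{-2}$ until $\alpha=0$.

This law is distance-free. The stopping conditions are closed and each cycle lasts between $h$ and $h+\pi h^2$, so the closed loop is well defined while $\rho>0$.

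**Remark 2.** The best sidestep in Lemma 1 is either limited by the loom or is a point of tangency. At a point of tangency, $(\dot\rho,\rho\dot\varphi)$ is orthogonal to $(\cos\alpha,\sin\alpha)$. Orthogonality survives division by the unknown $\rho$, and it becomes $G=0$ with $\omega=1$. This is why distance is not needed.

**Lemma 4.** *At the end of every swerve, $G\le0$. At that instant let $x=\dot\rho/\rho$ and $\theta=|\alpha|$. Suppose that some $k>0$ and some $w$ with $|w|\le\nu$ satisfy (11), where (10) is evaluated at the current $\rho$, the angle $s\varphi$ and $V=V_{\rm o}$. Then $x+ky\ge0$ and $\theta<\pi/2$, and either $\tan\theta<k$ or $y=0$.*

*Proof.* If the swerve has zero length, then $G=l\le0$. Otherwise (C) fails before its end. Since $y<0$ implies $G\le0$, we have $G\le0$ up to the end, and at the end by continuity.

By (2), the pair $(x,y)$ is given by (10) with the vector $V_{\rm r}(\cos\theta,\sin\theta)$ in place of $w$. Since $|w|\le V_{\rm r}$,

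$$
x'\cos\theta+y'\sin\theta\le x\cos\theta+y\sin\theta. \tag{17}
$$

If $\theta=\pi/2$, this gives $G=y\ge y'>0$, which is impossible.

If $x\ge0$, then $l=0$ and (C) ended the swerve. Hence $y\ge0$ and $y\sin\theta=0$, and the claims follow.

If $x<0$, the right side of (17) equals $G\le0$. So $y'\tan\theta\le-x'<ky'$, and $\tan\theta<k$. Under (C) we have $G=0$ and $x=-y\tan\theta\ge-ky$. Under (A), (17) gives $0<x'-x\le(y-y')\tan\theta\le k(y-y')$, so $x+ky\ge x'+ky'>0$. ∎

**Theorem 1 (Attainable margins).** *Let Assumptions 1 and 2 hold, and let $r^*$ be defined by (5)–(8).*

*(i) If $(r,\tau)$ is attainable, then $r\le r^*(\tau')$ for every $\tau'\in(0,\tau)$. This holds even if the controller knows the full state and the speeds are fixed at $V_{\rm r}=\nu$, $V_{\rm o}=1$.*

*(ii) If $0<r<r^*(\tau')$ for some $\tau'>\tau>0$, then $(r,\tau)$ is attained by the distance-free law (15), for suitable $\sigma_1,\omega$ and every sufficiently small $h$.*

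*In particular, if $(r,\tau)$ is attainable with full information, every pair that is smaller in both entries is attainable without distance.*

*Proof of (i).* Take a controller that attains $(r,\tau)$. Fix $V_{\rm r}=\nu$, $V_{\rm o}=1$, $u_{\rm tr}=0$, $\varphi(0)=0$ and $\rho(0)=\max\{\rho_0,1\}$. For each integer $n\ge1$, let the obstacle use the turn rate $\operatorname{sgn}\varphi(j/n)$ on $[j/n,(j+1)/n)$. By causality this defines an admissible obstacle motion, one interval at a time.

We pass to a limit of these stepwise motions, as in [16]. They satisfy $\rho\ge r$, so the paths $(\rho,|\varphi|)$ are uniformly Lipschitz, and a subsequence converges locally uniformly. Consider a compact time interval on which the limiting angle lies in $(0,\pi)$. For large $n$ the obstacle turns toward the vehicle at full rate throughout it. The constraints (4) are closed and convex in the derivatives, with coefficients continuous in the state, so they pass to the limit.

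The limit is thus a $\tau$-play of infinite duration with $\rho\ge r$. Lemma 2 gives $r\le\inf\rho\le r^*(\tau')$.

*Proof of (ii).* Take $\sigma_1,\omega,\mu,g$ from Lemma 3. Below, $C$ denotes constants independent of $h$ and of the motion, and $h$ is small. While $\rho\ge r$, the quantities $\rho,\varphi,V_{\rm r},V_{\rm o}$ change by at most $Ch$ in one cycle. Define

$$
B=\log\frac{\rho}{g(\min\{|\varphi|,\pi/2\})},\qquad J=|\varphi|+2\arcsin\frac{\omega\rho}{\nu},
$$

$$
\mathcal S=\{\rho\ge g(0)\}\ \cup\ \{g(\pi/2)\le\rho<g(0),\ J\ge\pi\}.
$$

The set $\mathcal S$ is needed because a stopped obstacle can turn without being observed. The inequality $J\ge\pi$ means $\omega\rho\ge\nu\cos(\varphi/2)$, so $B\ge0$ on $\mathcal S$ by Lemma 3(a).

We prove by induction that, between cycles,

$$
B\ge0,\quad\text{and the state lies in }\mathcal S\text{ if }s\sin\varphi<0. \tag{18}
$$

Choose $\rho_0=2\max\{1,(1+V_{\rm r,max})/\sigma_1\}$. During the initial turn $\rho\ge\rho_0/2$, so $l\ge-\sigma_1$ and the turn ends in $\mathcal S$.

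*Safety during a cycle.* Suppose that (18) holds at its start. Then $\rho\ge g(\pi/2)>r$ at the start, and so $\rho>r$ throughout. Let $\hat\varphi=\min\{|\varphi|,\pi/2\}$. At the start $\alpha=0$, and Lemma 3(b) with $V=1$ gives

$$
\dot\rho\ge\nu-\cos\hat\varphi>-\sigma_1g(\hat\varphi)\ge-\sigma_1\rho .
$$

By (A), $l\ge-\sigma_1$ during the swerve. For the rest of the cycle $|\alpha|\le\theta$, so $l\ge-\sigma_1-Ch>-1/\tau$. Also $|u|\le h^{-2}+(1+V_{\rm r,max})/r$.

It remains to show that (18) holds at the end of the cycle. At the look, $\rho\dot\lambda=V_{\rm o}\sin\varphi$. So after the look either $s\sin\varphi\ge0$, or else $V_{\rm o}=0$, the side is unchanged and the state lies in $\mathcal S$.

*Case 1: $s\sin\varphi\ge0$ after the look, and $|\varphi|\ge\pi/2$ throughout the cycle.* Since $|\alpha|\le\pi/2$, we have $\dot\rho\ge0$, and $B$ stays nonnegative. If $s\sin\varphi<0$ at the end, then $|\varphi|\ge\pi-Ch$. In that event either $\rho\ge g(0)$ or $J\ge\pi-Ch+2r\ge\pi$, so the state lies in $\mathcal S$.

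*Case 2: $s\sin\varphi\ge0$ after the look, and $|\varphi|<\pi/2$ at some time in the cycle.* Then $s\varphi\in[-Ch,\pi/2+Ch]\subset I$ throughout. Put

$$
B_s=\log\frac{\rho}{g(\min\{s\varphi,\pi/2\})}.
$$

We have $B_s\le B$, with equality at the start. It suffices to show that $B_s\ge0$ at the end, since this also gives $\rho>g(0)$ if $s\varphi<0$. This is clear if $B_s\ge\mu/2$ at the start.

Otherwise $|\log(\rho/g(s\varphi))|\le\mu$ throughout the cycle, and Lemmas 3(b) and 4 apply at the end of the swerve. They give $x+k(s\varphi)y\ge0$ there. Moreover, either $\tan\theta<\max k$, or $y=0$ and

$$
V_{\rm r}\sin\theta=\omega\rho-V_{\rm o}\sin(s\varphi)\le\omega e^\mu\max g+\mu<\nu .
$$

Either way $\cos\theta\ge\kappa$, for a constant $\kappa>0$ independent of $h$.

During the hold, $x$ and $y$ change by at most $Ch$. Where $s\varphi<\pi/2$, uniform continuity of $k$ gives

$$
\dot B_s=x+k(s\varphi)\big(y+\omega-s\dot\psi_{\rm o}\big)\ge\tfrac12(\omega-1)\min k .
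$$

At almost every time with $s\varphi\ge\pi/2$, we have $\dot B_s=\dot\rho/\rho\ge\nu\kappa/\rho\ge\kappa$. So the hold raises $B_s$ by at least a fixed positive multiple of $h$. The swerve and the return lower it by at most $Ch^2$. Hence $B_s\ge0$ at the end.

*Case 3: $V_{\rm o}=0$ and the state lies in $\mathcal S$ at the start.* If $\rho\ge g(0)$ throughout the cycle there is nothing to prove, so assume $\rho\le g(0)+Ch$ throughout. During the cycle $V_{\rm o}\le Ch$, and hence $|l|\le Ch$.

At the end of the swerve, $G\le0$ gives $y\sin\theta\le Ch$, while $|\rho y-V_{\rm r}\sin\theta+\omega\rho|\le Ch$. Either $V_{\rm r}\sin\theta\le\omega\rho$, or $\sin\theta\ge r/V_{\rm r,max}$ and so $y\le Ch$. In both cases $V_{\rm r}|\sin\alpha|\le\omega\rho+Ch$ throughout the cycle. Since $\omega g(0)<\nu$, (2) yields

$$
|\dot\varphi|\le1+\omega+Ch,\qquad \dot\rho\ge(1-Ch)\sqrt{\nu^2-\omega^2\rho^2}>0 .
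$$

It follows that $\dot J\ge\omega-1-Ch>0$. Both $\rho$ and $J$ increase, so the state remains in $\mathcal S$. This completes the induction.

The last statement of the theorem follows by applying (i) and then (ii), with $\tau'$ between the two values of time-to-collision. ∎

By Theorem 1, the supremum of $\tau$ over attainable pairs, with or without distance, is

$$
\tau^*=\sup\{\tau:\ r^*(\tau)>0\}.
$$

Its estimates involve Isaacs' critical radius [4],

$$
r_{\rm I}=\nu\delta+c-1=\int_0^\nu\arcsin\xi\,d\xi .
$$

**Theorem 2 (Explicit margins).** *Let Assumptions 1 and 2 hold.*

*(a) Let $c\le d\le1$ and $m=(d^2+c^2)/2$. Every pair of positive numbers with $r<d-m$ and $\tau<d/m-m/d$ is attainable without distance.*

*(b) We have*

$$
\frac{\nu^2}{\sqrt{1-\nu^2}}\ \le\ \tau^*\ \le\ \frac{\min\{\nu,\,2\nu^2\}}{\sqrt{1-\nu^2}}. \tag{19}
$$

*The ratio of $\tau^*$ to the left side tends to $1$ as $\nu\to0$ and as $\nu\to1$. If $\nu\le1/2$, every attainable pair satisfies*

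$$
r\le r_{\rm I},\qquad \tau\le\frac{2r_{\rm I}}{1-(\sqrt2-1)\nu-\nu\delta}. \tag{20}
$$

*(c) Every attainable pair satisfies $r\tau<2$, and no smaller constant is valid for all $\nu<1$.*

*Proof.* (a) Since $1-\nu<c\le d\le1$, we have $m<d$. The point $z_c=\sqrt{d^2-m^2}+im$ satisfies $|z_c|=d$ and $|z_c-i|=\nu$. So the circle

$$
z(t)=z_c-ime^{-it}
$$

solves (3) with $w=i(z_c-i)$. It starts on the positive real axis. Follow it until the first time $T$ at which it is closest to the origin. There $\rho=d-m$, $\dot\rho=0$ and $\dot\varphi>0$, so the state lies in $\mathcal H$. Along the way,

$$
-\frac{\dot\rho}{\rho}=\frac{dm\sin(T-t)}{d^2+m^2-2dm\cos(T-t)}\le\frac{dm}{d^2-m^2}.
$$

The arc is therefore a $\tau_d$-play with $\tau_d=d/m-m/d$. Since it meets $\mathcal H$, Lemma 2 gives $r^*(\tau')\ge d-m$ for all $\tau'<\tau_d$. Theorem 1(ii) now applies.

(b) The lower bound is (a) with $d=c$. The bound $\tau^*\le\nu/c$ follows from (8). This settles $\nu\ge1/2$ and the limit $\nu\to1$.

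Let $\nu\le1/2$, and consider Isaacs' barrier

$$
z=e^{-it}Z(t),\qquad Z(t)=\nu-\sin t+i(\nu t-1+\cos t),\qquad 0\le t\le\delta .
$$

The angle $\beta=\arg Z$ runs from $0$ to $\pi/2$. Differentiation gives (3) with $w=i\nu e^{-it}$, and

$$
(\dot\rho,\rho\dot\varphi)=(1-\nu t)(-\cos\beta,\ \sin\beta).
$$

The offset of this point from the center of the disc is $\nu(\sin\beta,\cos\beta)$, which is orthogonal to it. So it is the point of tangency in Lemma 1.

For $\tau'\le r_{\rm I}$ we have $R=\nu$, and the loom bound in (5) is inactive along this curve. The curve lies in $\mathcal E_{1/\tau'}\setminus\mathcal H$ for $0<t<\delta$, and it ends in $\mathcal H$ at $\rho=r_{\rm I}$. It is thus the critical curve for $\tau'$. Hence $r^*(\tau')=r_{\rm I}$, and Theorem 1(i) gives the first part of (20).

Choose $t_1$ with $\beta(t_1)=\pi/4$. The corresponding point has $\varphi_1=\pi/4-t_1$. It has $r_{\rm I}<\rho_1\le\sqrt2\,r_{\rm I}$, because $\operatorname{Im}Z$ increases to $r_{\rm I}$. The equation $\operatorname{Re}Z=\operatorname{Im}Z$ gives

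$$
\sqrt2\cos\varphi_1=\cos t_1+\sin t_1=1+\nu-\nu t_1\ge1+\nu-\nu\delta .
$$

Let $(r,\tau)$ be attainable and take $\tau'<\min\{\tau,r_{\rm I}\}$. The infinite play constructed for Theorem 1(i) has $\inf\rho\le r_{\rm I}$, so it reaches $\rho_1$. Apply Lemma 2 to the play stopped at the first such time. It gives $\varphi\le\varphi_1$ there. By (4) and continuity, $\cos\varphi-\nu\le\rho/\tau$ at all times. Thus $\tau\le\rho_1/(\cos\varphi_1-\nu)$, which yields the second part of (20).

Finally, $2r_{\rm I}\le\nu\delta\le\pi\nu^2/3$, and the denominator in (20) exceeds $0.53$. Hence $\tau^*\le2\nu^2$. As $\nu\to0$, the bound in (20) is $\nu^2(1+O(\nu))$.

(c) By (6), $\tau'r^*(\tau')\le1+\nu$ for every $\tau'$. Theorem 1(i) then gives $r\tau\le1+\nu<2$. In (a), fix $d$ and let $\nu\to1$. The product of the two bounds tends to $(1-d/2)(2-d^2/2)$, which approaches $2$ as $d\to0$. ∎

**Remark 3.** In physical units, (c) reads $r\tau<2V_{\rm o,max}/\Omega^2$. An arbitrarily small speed advantage of the obstacle therefore forces a trade-off between the two margins. At equal speeds there is none, by Remark 1.

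**Remark 4.** The design inequalities of [1, Theorem 1] can be met for any $(r,\tau)$, and every sufficiently distant configuration satisfies its initial condition. That theorem would make every pair attainable, so it cannot hold as stated under Assumption 2. For separation alone, the obstruction is already implicit in [4]. The argument in [1] gains margin by steadily increasing $|\psi_{\rm r}-\lambda|$, and this cannot continue once the vehicle points directly away from the obstacle.

## VII. Numerical Examples

We evaluate Theorem 2 at the design values of the experiments in [1]. No new experiments were performed. There $V_{\rm o,max}=2$ m/s and $\Omega=0.5$ rad/s, so our units are 4 m and 2 s. The stated targets are $r=0.5$ m and $\tau=0.5$ s.

### A. Scenario 1

Let the vehicle's speed range over $[0.2,0.5]$ m/s, as in [1], so that $\nu=0.1$. No controller guarantees a separation above $0.0201$ m, and

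$$
0.0201\text{ s}\le\tau^*\le0.0212\text{ s}.
$$

### B. Scenario 2

Let the vehicle be held at its top speed of $0.5$ m/s, so that $\nu=0.25$. No controller guarantees a separation above $0.126$ m, and

$$
0.129\text{ s}\le\tau^*\le0.151\text{ s}.
$$

By Theorem 2(a) with $d=c$, the margins $0.122$ m and $0.129$ s are attainable together without distance.

Even in this more favorable scenario, each target exceeds what can be guaranteed by a factor of more than three. This does not conflict with the successful runs reported in [1], which concern two particular obstacle motions.

## VIII. Conclusion

For one obstacle that may outrun the vehicle, we determined the attainable pairs of separation and time-to-collision, up to the frontier itself. With exact measurements and no prescribed limit on the vehicle's turn rate, distance information does not move this frontier. The largest guaranteed time-to-collision is $\nu^2/(\Omega\sqrt{1-\nu^2})$ within a factor of two.

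The upper bounds continue to apply when noise, delay or a turn-rate limit is added. The law that matches them switches rapidly and suspends the tracking task. It remains open how far the frontier recedes under a prescribed turn rate, or when the vehicle must also make progress on its mission.
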